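\documentclass[aps,tightenlines,prd,nofootinbib,onecolumn,12pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathsf{C}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The optimal linear memory for predicting $1/f$ noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Models of scale invariant memory rest on the premise that a finite network
predicts a scale free signal best by storing its Laplace transform at
geometrically spaced rates. Here we turn this premise into a theorem for stable
linear networks of arbitrary connectivity driven by a Gaussian signal.
Performance is the information about the entire future that the network state
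adds to the present input. For $1/f$ noise with spectrum
$[(\omega^2+a^2)(\omega^2+b^2)]^{-1/2}$, we find the optimal $N$-node network and
its performance exactly, for every $N$ and every bandwidth. The optimum is unique
up to a change of coordinates. It consists of uncoupled leaky integrators whose
rates are equally spaced on an elliptic version of the logarithmic axis. For the
corresponding $1/f^\beta$ spectra with $0<\beta<2$, the same network is optimal up
to an additive constant that depends only on $\beta$. Finally, at a fixed number
of nodes per decade, any large network that comes close to the optimum must have
most of its rates nearly real and nearly in geometric progression.
\end{abstract}

\maketitle

\section{Introduction}

A recurrent network holds a trace of its past input in its present activity. The
quality of this trace is usually judged by how well the input can be
reconstructed \cite{White04,Ganguli08}. An agent that has to anticipate its
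environment cares about something else, namely the information the trace carries
about the future \cite{Bialek01}, and the two criteria can favor different
networks \cite{Marzen17,Hsu20}.

For signals with scale free correlations, Shankar and Howard proposed that limited
resources are best spent on leaky integrators with geometrically spaced decay
rates \cite{ShanHowa13}. They supported this by optimizing the widths of averaging
bins, with an additive proxy for predictive information and to first order in the
strength of the correlations. Shankar \cite{Shankar14} then took the usefulness of
scale invariance as given, and argued that local mechanisms which produce it
amount to a Laplace transform followed by an approximate inversion. The premise
itself remained unproved. A network is free to use oscillatory modes, feedforward
chains or clusters of similar timescales, and these arguments do not exclude that
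one of those designs predicts better. Recent work on linear recurrent models gives
the order of the exponent with which the best approximation or forecast error
falls with network size \cite{Cao26,Song26}. Bounds of that kind do not single out
a network.

The central result of this paper is the exact solution of the optimization
problem for Gaussian $1/f$ noise with two corner frequencies, over all stable
linear networks. The width of the scale free band is measured by a length $L$,
which for a wide band is essentially the logarithm of its frequency range. Let
$\E(L)$ be the information that the past adds to the present value of the signal
about its future. We show that every $N$-node network misses at least
\begin{equation*}
(N+1)\,\E\!\left(\frac{L}{N+1}\right)
\end{equation*}
of this information. Up to a change of coordinates, exactly one network attains
the bound: the leaky integrators whose rates cut the band into $N+1$ equal parts.
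For other spectral exponents between 0 and 2 the same network is optimal up to an
additive constant. At a fixed density of nodes, large networks that are nearly
optimal are also nearly geometric. Thus the Laplace transform and the scale
invariant spacing both follow from the demand for prediction.

We start by expressing the missed information through the singular values of an
operator on a periodic logarithmic axis. We then let the spectral exponent become
complex. A particular imaginary shift of the exponent obeys a determinant
inequality that is saturated by equal spacing, and a positively weighted average
of this inequality gives the exact bound.

\section{Predictive information of a network}

Let $f(\tau)$ be a real, centered, stationary Gaussian signal with power spectrum
\begin{equation}
S(\omega)=(\omega^2+a^2)^{-\beta/2}(\omega^2+b^2)^{\beta/2-1},
\qquad 0<a<b,\quad 0<\beta<2 .
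\label{spec}
\end{equation}
The spectrum is flat below $a$, falls as $\omega^{-\beta}$ between $a$ and $b$, and
has a Lorentzian tail above $b$. The case $\beta=1$ is $1/f$ noise. Throughout,
$\kappa=\sin(\pi\beta/2)$.

An $N$-node network is a system
\begin{equation}
\frac{d\F}{d\tau}=-A\F+\mathbf{v}f(\tau)
\label{net}
\end{equation}
in its stationary state. Here $\mathbf v\in\mathbb R^N$, and $A$ is any real
$N\times N$ matrix whose eigenvalues $s_1,\dots,s_N$ have positive real parts. We
call the $s_j$ the rates. They may be complex or repeated. The network is
controllable if $\mathbf v,A\mathbf v,\dots,A^{N-1}\mathbf v$ are linearly
independent. Otherwise it is equivalent to a controllable network with fewer nodes.

Take the present moment to be $\tau=0$. The present input needs no memory, so we
condition on it. Since $\F(0)$ is a function of the past, the chain rule for mutual
information gives
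\begin{equation}
I\big(\F(0);\text{future}\,\big|\,f(0)\big)
=I\big(\text{past};\text{future}\,\big|\,f(0)\big)-\Ls,
\end{equation}
where
\begin{equation}
\Ls=I\big(\text{past};\text{future}\,\big|\,f(0),\F(0)\big).
\end{equation}
We shall see that all these terms are finite. Maximizing the predictive
information of the network therefore means minimizing the loss $\Ls$.

Because the band has edges, the natural axis for the rates is a slight deformation
of the logarithmic one. Let $\dn$ be the Jacobi elliptic function of modulus
$\sqrt{1-a^2/b^2}$, with quarter periods $K$ and $K'$ \cite{Akhiezer}. Put
$L=\pi K/(2K')$, $b_0=\pi b/(2K')$ and
\begin{equation}
s(x)=b\dn\!\left(\frac{2K'x}{\pi}\right)=b_0\sum_{n\in\mathbb Z}\sech(x-2nL).
\label{axis}
\end{equation}
As $x$ goes from $0$ to $L$, $s(x)$ decreases from $b$ to $a$. As $b/a\to\infty$ we
have $L=\log(4b/a)+o(1)$, and the series shows that
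\begin{equation}
s(x)=2b_0e^{-x}\left[1+O\big(e^{-2\re x}+e^{-2(L-\re x)}\big)\right],
\qquad 1\le\re x\le L .
\label{geom}
\end{equation}
Our candidate for the optimum is the \emph{equally spaced network}
\begin{equation}
\frac{dF_j}{d\tau}=-s(jh)\,F_j+f(\tau),\qquad j=1,\dots,N,\qquad h=\frac{L}{N+1}.
\label{opt}
\end{equation}
Away from the band edges its rates form a geometric progression of ratio $e^{h}$.
Our candidate for the minimal loss is
\begin{equation}
\Ls_*=(N+1)\,\E_\beta(h),\qquad
\E_\beta(h)=-\frac12\sum_{n=1}^\infty
\log\left(1-\kappa^2\sech^2\frac{n\pi^2}{h}\right).
\label{Lstar}
\end{equation}

\section{Correlations missed by the memory}

We use the classical description of past and future by Hardy spaces and Hankel
operators \cite{Peller}. Let $H^2$ be the Hardy space of $\re p>0$, with
$\|\phi\|^2=\frac1{2\pi}\int|\phi(i\omega)|^2d\omega$. Write
$\check\phi(p)=\phi(-p)$. The orthogonal complement of $H^2$ in $L^2(i\mathbb R)$ is
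$H^2_-=\{\check\phi:\phi\in H^2\}$, and $P_\pm$ denote the two projections. Define
\begin{equation*}
\gamma(p)=(p+a)^{-\beta/2}(p+b)^{\beta/2-1},\qquad Q(p)=\prod_{j=1}^N(p+s_j),
\qquad B=\check Q/Q,\qquad u=B\gamma/\check\gamma .
\end{equation*}
Both $B$ and $u$ have modulus one on the imaginary axis.

The map $f(\tau)\mapsto e^{p\tau}\gamma$ identifies the complex linear span of the
signal isometrically with $L^2(i\mathbb R)$. Since $\gamma$ is outer, the past is
$H^2$ and the future is $(\gamma/\check\gamma)H^2_-$. The variables $f(0)$ and
$F_j(0)$ lie in
\begin{equation*}
\M=\{\gamma q/Q:\ q\text{ a polynomial of degree at most }N\},
\end{equation*}
and they span $\M$ when the network is controllable. An uncontrollable network
therefore loses at least as much as a controllable one with the same rates. We
assume controllability in the derivations that follow.

We claim that
\begin{equation}
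H^2\cap uH^2_-=\M,\qquad \text{future}+\M=uH^2_- .
\label{spaces}
\end{equation}
Suppose $\phi=u\chi$ with $\phi\in H^2$ and $\chi\in H^2_-$. Then
$Q\phi/\gamma=\check Q\chi/\check\gamma$ belongs to both $(1+p)^{N+1}H^2$ and
$(1-p)^{N+1}H^2_-$. Its inverse Fourier transform is supported at the origin, so it
is a polynomial $q$, and $\phi\in L^2$ forces $\deg q\le N$. Conversely,
$\gamma q/Q=u\cdot\check\gamma q/\check Q$ lies in both spaces. This proves the
first identity. Its case $N=0$ shows that $\M$ meets the future only in the
multiples of $\gamma$, so $\M$ adds $N$ dimensions to the future. The future is a
subspace of codimension $N$ in $uH^2_-$, and the second identity follows.

For Gaussian variables, conditioning on $\M$ amounts to projecting it out. The
mutual information is then $-\frac12\sum\log(1-\rho_i^2)$, where the $\rho_i$ are
the canonical correlations between the projected spaces \cite{GY}. Let
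$V=P_+u|_{H^2}$. The projection on $uH^2_-$, compressed to $H^2$, is $1-VV^*$, and
$\ker V^*=\M$ by eq.~\ref{spaces}. Hence the $\rho_i^2$ form the spectrum of $1-VV^*$
on $(\ker V^*)^\perp$. If $V$ is injective, this operator is unitarily equivalent to
$1-V^*V$, and the $\rho_i$ are the singular values of $P_-u|_{H^2}$.

To compute the latter, note that $u$ is bounded and analytic in the right half
plane, apart from a cut on $[a,b]$. Its boundary values on the cut are
$e^{\pm i\pi\beta/2}w_\beta B$, where
\begin{equation*}
w_\beta(s)=\left(\frac{s-a}{s+a}\right)^{\beta/2}
\left(\frac{b-s}{b+s}\right)^{1-\beta/2}.
\end{equation*}
For a bounded weight $w$, define an operator $\Gamma[w]$ on $H^2$ by
\begin{equation*}
\langle\Gamma[w]\phi,\chi\rangle=\frac1\pi\int_a^b w(s)\phi(s)\overline{\chi(s)}\,ds .
\end{equation*}
Collapsing the contour onto the cut, first for rational $\phi$ and $\chi$, gives
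\begin{equation*}
\langle u\phi,\check\chi\rangle
=\frac1{2\pi i}\int_{i\mathbb R}u(p)\phi(p)\overline{\chi(\bar p)}\,dp
=\pm\kappa\,\langle\Gamma[w_\beta B]\phi,\chi\rangle ,
\end{equation*}
with a fixed sign. The Fej\'er--Riesz inequality
$\int_0^\infty|\phi(s)|^2ds\le\pi\|\phi\|^2$ bounds the operator norm of $\Gamma[w]$.
Its trace norm is bounded by noting that evaluation at $s>0$ has squared norm
$1/(2s)$. Thus
\begin{equation}
\|\Gamma[w]\|\le\sup_{[a,b]}|w|,\qquad
\|\Gamma[w]\|_1\le\frac1{2\pi}\int_a^b|w(s)|\,\frac{ds}{s}.
\label{norms}
\end{equation}
Since $\sup|w_\beta B|<1$, $V$ is indeed injective. We conclude that
\begin{equation}
\Ls=-\tfrac12\log\det\big(1-\kappa^2|\Gamma[w_\beta B]|^2\big).
\label{loss}
\end{equation}

Let $\Ls^0$ denote the same expression with $w_\beta$ replaced by $w_1$ and $\kappa$
unchanged. The two weights differ appreciably only near the band edges, and in fact
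\begin{equation}
|\Ls-\Ls^0|\le C_\beta,\qquad C_1=0,\qquad
C_\beta=\frac\pi8|1-\beta|\tan^2\frac{\pi\beta}2\quad(\beta\ne1).
\label{edge}
\end{equation}
To see this, note that
$|\partial_\beta w_\beta|\le\frac12\log\frac{s+a}{s-a}+\frac12\log\frac{b+s}{b-s}$.
Each logarithm has integral at most $\pi^2/4$ against $ds/s$. By eq.~\ref{norms} the
two operators differ by at most $\pi|1-\beta|/8$ in trace norm. By Mirsky's
inequality, the same number bounds the $\ell^1$ distance between their sequences of
singular values \cite{Simon}. Finally, $-\frac12\log(1-\kappa^2\sigma^2)$ has slope
at most $\tan^2(\pi\beta/2)$ on $0\le\sigma\le1$.

We shall minimize $\Ls^0$ exactly for every $\beta$.

\section{Periodic logarithmic axis}

Consider the cylinder $|\im x|<\pi/2$, with $x$ taken modulo $2L$. The function
$s(x)$ maps it two to one onto the right half plane, identifying $x$ with $-x$. Each
boundary circle covers the imaginary axis once, and
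\begin{equation}
b_0^2\,s'(x)^2=(s^2-a^2)(b^2-s^2).
\label{ode}
\end{equation}
Let $\A$ be the Hardy space of the cylinder, with $\|g\|^2$ the mean of $|g|^2$ over
the two boundary circles. Define $\C$ by letting $\langle\C g,g'\rangle$ be the mean
of $g\overline{g'}$ over the real circle. An orthonormal basis of eigenvectors is
\begin{equation*}
e_n(x)=\frac{e^{i\theta_nx}}{\sqrt{\cosh\pi\theta_n}},\qquad
\C e_n=\sech(\pi\theta_n)\,e_n,\qquad \theta_n=\frac{n\pi}L,\quad n\in\mathbb Z .
\end{equation*}

To transfer our problem to $\A$, put $s=s(x)$ and
\begin{equation*}
(J\phi)(x)=\sqrt{\frac{L(s+a)(s+b)}{\pi b_0}}\;\phi(s),\qquad
r(x)=-\frac{b_0s'(x)}{(s+a)(s+b)} .
\end{equation*}
On the boundary, eq.~\ref{ode} gives $b_0|s'|=|(s+a)(s+b)|$. So $|r|=1$ there, and
$J$ is an isometry from $H^2$ into the even functions in $\A$. It is onto, because
each $\cos\theta_nx$ is a bounded analytic function of $s$. The function $r$ is odd,
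bounded and analytic, and its only zeros are simple zeros at $0$ and $L$. Every odd
function in $\A$ vanishes at these two points. Hence $\A=JH^2\oplus rJH^2$.

Write the rates as $s_j=s(x_j)$. The function $r(x)B(s(x))$ has modulus one on the
boundary, and its zeros, with multiplicity, are the $M=2N+2$ points
\begin{equation*}
Z=\{0,L,\pm x_1,\dots,\pm x_N\}=\{\xi_1,\dots,\xi_M\}.
\end{equation*}
Multiplication by $rB$ maps $\A$ isometrically onto the space $\A_Z$ of functions
vanishing on $Z$. The real parts of the points of $Z$ have mean spacing $2L/M=h$, and
the equally spaced network corresponds to $Z=h\mathbb Z$.

Odd functions have zero mean on the real circle. Using this, and changing variables
by eq.~\ref{ode}, we find
\begin{equation*}
\big\langle\C\,rB\,(J\phi_1+rJ\phi_2),\,J\chi_1+rJ\chi_2\big\rangle
=\langle\Gamma[w_1B]\phi_1,\chi_2\rangle+\langle\Gamma[w_1B]\phi_2,\chi_1\rangle .
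\end{equation*}
The singular values $\sigma_i$ of $\C:\A_Z\to\A$ are therefore those of
$\Gamma[w_1B]$, each taken twice. They lie in $(0,1)$, and
\begin{equation}
\Ls^0=-\frac14\sum_i\log(1-\kappa^2\sigma_i^2).
\label{circle}
\end{equation}
The network now enters only through a set of points on a translation invariant
cylinder.

\section{Complex spectral exponent}

Replace $\beta$ by a complex variable $\zeta$, and write $z=\sin^2(\pi\zeta/2)$. Define
\begin{equation*}
D(\zeta)=\prod_i(1-z\sigma_i^2),\qquad
D_*(\zeta)=\prod_{n\ge1}\left(1-z\sech^2\frac{n\pi^2}h\right)^{M},\qquad R=D/D_* .
\end{equation*}
The functions $D$ and $D_*$ are entire with period 2, and their zeros have odd
integer real parts. We have $\Ls^0-\Ls_*=-\frac14\log R(\beta)$. The idea is to
examine $R$ under the shift $\zeta\to\zeta+i\Omega$, where $\Omega=2\pi/h$. Put
\begin{equation}
d(\eta)=\log|R(\eta+i\Omega)|-\log R(\eta),\qquad -1<\eta<1 .
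\label{ddef}
\end{equation}
This function is continuous in $\eta$. By eq.~\ref{norms} it is also continuous in
the rates.

Assume first that the points $\xi_j$ are distinct. Let $\Pi$ be the projection on
$\A_Z^\perp$, which is spanned by the reproducing kernels
$\mathsf k_j=\sum_n\overline{e_n(\xi_j)}e_n$. Then
\begin{equation}
D=\det\big(1-z\C(1-\Pi)\C\big)
=\det(1-z\C^2)\,\det\big(\Pi(1-z\C^2)^{-1}\big|_{\A_Z^\perp}\big).
\label{BO}
\end{equation}
Introduce the $M\times M$ matrices
\begin{equation*}
W(\zeta)_{jl}=\sum_{n\in\mathbb Z}
\frac{e^{i\theta_n(\xi_j-\bar\xi_l)}}{\cosh\pi(\theta_n+i\zeta/2)},\qquad
G(\zeta)=\tfrac12\big[W(\zeta)+W(-\zeta)\big].
\end{equation*}
Adding the two fractions shows that
\begin{equation}
G(\zeta)_{jl}=\cos(\pi\zeta/2)\,
\big\langle(1-z\C^2)^{-1}\mathsf k_l,\mathsf k_j\big\rangle .
\label{gram}
\end{equation}
In particular, $G(\eta)$ is positive definite for $-1<\eta<1$. Let
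$\Theta_\ell(\zeta)=\prod_{n\in\mathbb Z}\big(1-z\sech^2(n\pi^2/\ell)\big)$. Then
$\det(1-z\C^2)=\Theta_L$ and $\cos^M(\pi\zeta/2)D_*=\Theta_h^{N+1}$, so eq.~\ref{BO}
becomes
\begin{equation}
R(\zeta)=\frac{\Theta_L(\zeta)}{\Theta_h(\zeta)^{N+1}}\,
\frac{\det G(\zeta)}{\det G(0)} .
\label{Rform}
\end{equation}

The first factor has period $i\Omega$. Indeed, $\Theta_\ell$ is the limit as
$n_0\to\infty$ of
\begin{equation*}
\prod_{|n|\le n_0}\frac{\cosh^2(n\pi^2/\ell-i\pi\zeta/2)}{\cosh^2(n\pi^2/\ell)} .
\end{equation*}
Under $\zeta\to\zeta+2\pi i/\ell$ this product telescopes, and the limit gains the
factor $\exp(2\pi^2/\ell-2\pi i\zeta)$. Thus $e^{\ell\zeta^2/2}\Theta_\ell(\zeta)$ has
period $2\pi i/\ell$, and the claim follows from $L=(N+1)h$.

For the second factor, observe that $\Omega/2=\theta_{N+1}$. Shifting the summation
index gives $W(\zeta+i\Omega)=UW(\zeta)U^*$, where
$U=\mathrm{diag}(e^{i\pi\xi_j/h})$. Therefore
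\begin{equation}
G(\zeta+i\Omega)=\tfrac12\big[UW(\zeta)U^*+U^{-1}W(-\zeta)(U^{-1})^*\big].
\label{shift}
\end{equation}
For real $\zeta=\eta$, both $W(\eta)$ and $W(-\eta)=W(\eta)^*$ have Hermitian part
$G(\eta)$. A matrix with positive definite Hermitian part $H$ can be written as
$H^{1/2}(1+iH')H^{1/2}$ with $H'$ Hermitian, so the modulus of its determinant is at
least $\det H$. Applying this to eq.~\ref{shift} yields
\begin{equation}
d(\eta)\ge\delta\big(G(\eta)\big),\qquad
\delta(G)=\log\det\frac{UGU^*+U^{-1}G(U^{-1})^*}{2}-\log\det G .
\label{key}
\end{equation}
Concavity of $\log\det$ gives $\delta(G)\ge0$ for every positive definite $G$, since
the factors $|\det U|^{\pm2}$ cancel. By continuity in the rates, we obtain for
every network
\begin{equation}
d(\eta)\ge0,\qquad -1<\eta<1 .
\label{dpos}
\end{equation}

The same computation solves the equally spaced network. When $Z=h\mathbb Z$, the
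diagonal entries of $U$ are $\pm1$, so eqs.~\ref{Rform} and \ref{shift} show that $R$
has the two periods $2$ and $i\Omega$. Its only possible poles are the zeros of
$D_*$. These are all congruent to $\zeta=1$, where $R$ is regular because
$D_*(1)\neq0$. An entire doubly periodic function is constant, and hence
\begin{equation}
R\equiv R(0)=1\qquad\text{for the equally spaced network.}
\label{flat}
\end{equation}

\section{The optimal network}

We now convert eq.~\ref{dpos} into a bound at the real exponent $\beta$. Write
$\sigma_i=\sech(\pi t_i/2)$ with $t_i>0$. Note that
$1-z\sech^2(\pi t/2)=(\cosh\pi t+\cos\pi\zeta)/(\cosh\pi t+1)$, and define
\begin{equation*}
\Phi(t)=\log\frac{\cosh\pi t+1}{\cosh\pi t+\cos\pi\beta},\qquad
\Delta_t(\eta)=\log\left|\frac{\cosh\pi t+\cos\pi(\eta+i\Omega)}
{\cosh\pi t+\cos\pi\eta}\right| .
\end{equation*}
In this notation,
\begin{equation}
4(\Ls^0-\Ls_*)=\sum_i\Phi(t_i)-M\sum_{n\ge1}\Phi(n\Omega),\qquad
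d=\sum_i\Delta_{t_i}-M\sum_{n\ge1}\Delta_{n\Omega}.
\label{sums}
\end{equation}
The series for $d$ converges absolutely in $L^1(-1,1)$, because
$\Delta_t=O(e^{-\pi t})$ for large $t$ and $\sum\sigma_i^2<\infty$.

Let $c_k=(-1)^k(\cos k\pi\beta-1)$ and $\epsilon=\max(\Omega-t,0)$. Expanding the
logarithm of
$\cosh\pi t+\cos\pi\zeta=\frac12e^{\pi t}(1+e^{-\pi t+i\pi\zeta})(1+e^{-\pi t-i\pi\zeta})$
gives
\begin{align*}
\Phi(t)&=\sum_{k\ge1}\frac{2c_k}k\,e^{-k\pi t},\\
\Delta_t(\eta)&=\pi\epsilon+\sum_{k\ge1}\frac{2(-1)^k}k
\Big[\sinh k\pi\epsilon-e^{-k\pi t}(\cosh k\pi\Omega-1)\Big]\cos k\pi\eta ,
\end{align*}
where the second series converges in $L^2(-1,1)$. We choose the weight
\begin{equation}
\nu(\eta)=\sum_{k\ge1}c_k\,\frac{1-(-1)^k\cos k\pi\eta}{\cosh k\pi\Omega-1}.
\end{equation}
Orthogonality of the cosines then gives
\begin{equation}
\Phi(t)=\int_{-1}^1\nu(\eta)\Delta_t(\eta)\,d\eta+\Psi(t),
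\label{cert}
\end{equation}
with the remainder
\begin{equation}
\Psi(t)=\sum_{k\ge1}\frac{2c_k(\sinh k\pi\epsilon-k\pi\epsilon)}{k(\cosh k\pi\Omega-1)}
=2\pi\int_0^\epsilon\sum_{k\ge1}c_k\frac{\sinh^2(k\pi v/2)}{\sinh^2(k\pi\Omega/2)}\,dv .
\label{psi}
\end{equation}
The remainder vanishes for $t\ge\Omega$, and in particular at every $t=n\Omega$.
Substituting eq.~\ref{cert} in eq.~\ref{sums}, we arrive at the identity
\begin{equation}
4(\Ls^0-\Ls_*)=\int_{-1}^1\nu(\eta)\,d(\eta)\,d\eta+\sum_i\Psi(t_i).
\label{master}
\end{equation}

Although the $c_k$ take both signs, it turns out that $\Psi\ge0$ and that $\nu>0$ on
$(-1,1)$. Two facts are needed. First,
$\vartheta_\lambda(y)=\sum_{k\ge1}e^{-\lambda k^2}\cos k\pi y$ is strictly decreasing
on $[0,1]$ for every $\lambda>0$, by Jacobi's triple product. Second, for
$0<v<\Omega$,
\begin{equation*}
\frac{\Omega\sinh(k\pi v/2)}{v\sinh(k\pi\Omega/2)}
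=\prod_{n\ge1}\frac{4n^2+v^2k^2}{4n^2+\Omega^2k^2}.
\end{equation*}
Each factor is completely monotone in $k^2$, and this remains so at $v=0$. By
Bernstein's theorem, the two exponentially decaying functions
\begin{equation*}
\frac{\sinh^2(k\pi v/2)}{\sinh^2(k\pi\Omega/2)}\qquad\text{and}\qquad
\frac{k^2}{\sinh^2(k\pi\Omega/2)}
\end{equation*}
are positive mixtures of the Gaussians $e^{-\lambda k^2}$ with $\lambda>0$. Their
decay allows us to exchange the mixture with the sum over $k$.

Put $y_0=|1-\beta|<1$, so that $c_k=\cos k\pi y_0-\cos k\pi$. The integrand in
eq.~\ref{psi} is a positive mixture of the numbers
$\vartheta_\lambda(y_0)-\vartheta_\lambda(1)>0$. Hence $\Psi\ge0$. For $\nu$, we write
both $c_k$ and $1-(-1)^k\cos k\pi\eta$ as integrals of sines:
\begin{equation*}
\nu(\eta)=\frac{\pi^2}2\int_{y_0}^1dy\int_0^{1-|\eta|}dy'\,
\sum_{k\ge1}\frac{k^2\sin k\pi y\,\sin k\pi y'}{\sinh^2(k\pi\Omega/2)} .
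\end{equation*}
The sum is a positive mixture of $\vartheta_\lambda(y-y')-\vartheta_\lambda(y+y')$. For
$y,y'\in(0,1)$ this difference is positive, because $|y-y'|<\min(y+y',2-y-y')$. Hence
$\nu>0$. Equations \ref{dpos} and \ref{master} now give
\begin{equation}
\Ls^0\ge\Ls_*\qquad\text{for every network and every }0<\beta<2 .
\label{bound}
\end{equation}

It remains to decide when equality holds. Define $\delta$ for matrices indexed by a
subset of $Z$ by restricting $U$ in eq.~\ref{key}. The Schur complement $G/G_1$ of a
principal block $G_1$ is a concave function of $G$ in the positive definite order,
and it commutes with congruence by diagonal matrices. Since
$\det G=\det G_1\det(G/G_1)$, it follows that
\begin{equation}
\delta(G)\ge\delta(G_1)+\delta(G/G_1)\ge\delta(G_1).
\label{super}
\end{equation}
For a $2\times2$ matrix $G$ indexed by $\xi_1,\xi_2$, the average in eq.~\ref{key} has
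entries $G_{jl}\cos[\pi(\xi_j-\bar\xi_l)/h]$. Taking its determinant gives
\begin{equation}
e^{\delta(G)}=\cosh^2Y_++\frac{\sinh^2Y_-+(1-\varrho^2)\sin^2X}{\varrho^2},
\label{pair}
\end{equation}
where
\begin{equation*}
\varrho^2=\frac{\det G}{G_{11}G_{22}},\qquad X=\frac\pi h\re(\xi_2-\xi_1),\qquad
Y_\pm=\frac\pi h(\im\xi_1\pm\im\xi_2).
\end{equation*}

Suppose $\Ls^0=\Ls_*$. Then $d(0)=0$ by eq.~\ref{master} and the continuity of $d$.
Apply eq.~\ref{pair} to a $2\times2$ block of $G(0)$, for which $\varrho$ is the sine
of the angle between two reproducing kernels. If two points approach a common limit,
then $\varrho=O(|\xi_1-\xi_2|)$, and eq.~\ref{pair} keeps $\delta$ bounded away from
zero. Since $d(0)$ is continuous in the rates, $Z$ can have no repeated point. So
$\delta=0$ for every pair, which first of all makes every $\xi_j$ real. For real
points, Poisson summation gives
\begin{equation*}
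G(0)_{jl}=\frac L\pi\sum_{n\in\mathbb Z}\sech\frac{\xi_j-\xi_l+2nL}2>0 .
\end{equation*}
Thus $\varrho<1$, and eq.~\ref{pair} forces $\sin X=0$. The set $Z$ consists of $M$
distinct multiples of $h$ modulo $Mh$, so the rates are those of eq.~\ref{opt}.

A controllable network with these distinct real rates can be brought to the form of
eq.~\ref{opt} by a linear change of coordinates. For $\beta=1$, an uncontrollable
network cannot be optimal. If it were, we could discard its redundant nodes and add
new ones with arbitrary rates, obtaining controllable optimal networks with other
rates. Since $\Ls=\Ls^0$ for $\beta=1$, eqs.~\ref{flat} and \ref{bound} complete the
proof of our main result.

\begin{theorem}
Let $f$ be Gaussian with the spectrum of eq.~\ref{spec} and $\beta=1$. For all $0<a<b$
and $N\ge0$, every network of the form of eq.~\ref{net} satisfies
\begin{equation*}
\Ls\ \ge\ (N+1)\sum_{n=1}^\infty\log\coth\frac{n(N+1)\pi^2}{L}.
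\end{equation*}
Equality holds if and only if the network is that of eq.~\ref{opt}, up to an
invertible linear change of coordinates. For this network, the canonical
correlations between past and future given $f(0)$ and $\F(0)$ are
$\sech(n\pi^2/h)$, $n=1,2,\dots$, each with multiplicity $N+1$.
\end{theorem}

The case $N=0$ shows that the total information available is $\E_1(L)$, which is the
function $\E(L)$ of the introduction. It is a Riemann sum, and $\E_1(L)/L\to1/8$ as
$L\to\infty$. In a wide band the optimal network therefore misses the fraction
$8\E_1(h)/h$ of the total. This is about $4.8\%$ with one node for every two decades,
and about $0.13\%$ with one node per decade.

\section{Other exponents and nearly optimal networks}

For general $\beta$, eq.~\ref{edge} transfers eqs.~\ref{flat} and \ref{bound} to the
true loss at a cost $C_\beta$. At a further bounded cost, we can also remove the
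elliptic correction from the rates. In this section $c$ and $C$ denote positive
constants that depend only on $h$ and $\beta$.

Let $B$ belong to the equally spaced network, and let $\tilde B$ belong to the leaky
integrators with the exactly geometric rates $\tilde s_j=2b_0e^{-jh}$, $1\le j\le N$.
The series in eq.~\ref{axis} gives $\sum_j|\log(s(jh)/\tilde s_j)|\le C$. Each factor
of $B$ has the form $\tanh\frac12\log(s_j/s)$. Replacing the factors one at a time
and using eq.~\ref{norms}, we get
\begin{equation*}
\big\|\Gamma[w_\beta B]-\Gamma[w_\beta\tilde B]\big\|_1
\le\frac1\pi\sum_j\big|\log(s(jh)/\tilde s_j)\big|\le C .
\end{equation*}
For $N\ge1$, every point of $[a,b]$ lies within logarithmic distance $C$ of a rate of
each network. Both operators thus have norm at most $1-c$, and Mirsky's inequality
shows that the two losses differ by at most $C$. We have proved the following.

\begin{theorem}
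Let $f$ be Gaussian with the spectrum of eq.~\ref{spec} and $0<\beta<2$. For all
$0<a<b$ and $N\ge1$, every network of the form of eq.~\ref{net} satisfies
\begin{equation*}
\Ls\ge(N+1)\E_\beta(h)-C_\beta ,
\end{equation*}
and the network of eq.~\ref{opt} satisfies $\Ls\le(N+1)\E_\beta(h)+C_\beta$. The leaky
integrators with rates $2b_0e^{-jh}$ satisfy the same upper bound, with $C_\beta$
replaced by a constant depending only on $\beta$ and $h$.
\end{theorem}

At a fixed spacing $h$, the minimal loss per node therefore tends to $\E_\beta(h)$ as
the band widens. A single network attains this limit for all $\beta$, so the exponent
need not be known in advance.

We finally ask whether a very different network could do almost as well. Fix $h$ and
assume for the moment that the points of $Z$ are distinct. Split $Z$ into disjoint
pairs and iterate eq.~\ref{super}. This bounds $d(\eta)$ from below by a sum of terms
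$\delta(G')$, one for each pair. Here $G'$ is the $2\times2$ block of the Schur
complement left by the earlier pairs. To use eq.~\ref{pair}, we need a bound on its
parameter $\varrho$.

By eq.~\ref{gram}, $G(\eta)$ is the reproducing kernel matrix of $\A$ for a norm that
satisfies
\begin{equation*}
\cos(\pi\eta/2)\,\|g\|^2\le\|g\|_\eta^2\le\|g\|^2/\cos(\pi\eta/2).
\end{equation*}
The block $G'$, indexed by $\xi_1,\xi_2$ say, is the kernel matrix of the subspace
$\mathcal S$ of functions vanishing on the earlier pairs. Hence $\varrho$ is the
factor by which $\sup\{|g(\xi_2)|:g\in\mathcal S,\ \|g\|_\eta\le1\}$ drops when we
also require $g(\xi_1)=0$.

Take the Blaschke product of the strip with simple zeros at $\xi_1+2L\mathbb Z$. Under
$x\to x+2L$ it is multiplied by a phase $e^{i\alpha}$ with $|\alpha|\le\pi$.
Multiplying it by $e^{-i\alpha x/2L}$ makes it periodic and changes its modulus by at
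most a factor $e^{\pi^2/4L}$ in either direction. A function in $\mathcal S$ that
vanishes at $\xi_1$ can be divided by this periodic function without leaving
$\mathcal S$. Comparing the norms and the values at $\xi_2$ before and after the
division, we obtain
\begin{equation}
\varrho\le\frac{e^{\pi^2/2L}}{\cos(\pi\eta/2)}
\left|\frac{\sinh\frac12(\xi_2-\xi_1)}{\cosh\frac12(\xi_2-\bar\xi_1)}\right| .
\label{rho}
\end{equation}

Let $h'=\re(\xi_2-\xi_1)\ge0$. We claim that there are $N_0$ and $\eta_0>0$, depending
only on $h$, such that for $N\ge N_0$ and $|\eta|\le\eta_0$,
\begin{equation}
\delta(G')\ge c\left[(\im\xi_1)^2+(\im\xi_2)^2+\max(h-h',0)^2\right].
\label{penalty}
\end{equation}
The bracket is bounded, so it suffices to prove this with $e^\delta-1$ in place of
$\delta$. Equation~\ref{pair} always gives $e^\delta-1\ge Y_+^2+Y_-^2$. This accounts
for the imaginary parts. It also settles the claim if $h'\ge h$, or if some
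$|\im\xi_j|$ exceeds $\pi/4$. In the remaining compact range, the last factor of
eq.~\ref{rho} is at most $\min(1-c,\,C|\xi_2-\xi_1|)$. For large $N$ and small
$|\eta|$, $\varrho$ obeys a bound of the same form. If $h'\ge h/2$, eq.~\ref{pair} then
gives $e^\delta-1\ge c\sin^2X\ge c(h-h')^2$. If $h'<h/2$, the numerator in
eq.~\ref{pair} is at least $c|\xi_2-\xi_1|^2$, so that $e^\delta-1\ge c$. This proves
eq.~\ref{penalty}.

Order $Z$ around the cylinder by real part, and call the successive gaps
$h_1,\dots,h_M$. Since $M$ is even, the neighboring pairs form two families of
disjoint pairs. Applying eq.~\ref{penalty} to both families gives
\begin{equation*}
d(\eta)\ge c\sum_{j=1}^M\left[(\im\xi_j)^2+\max(h-h_j,0)^2\right],
\qquad|\eta|\le\eta_0 .
\end{equation*}
By continuity this also holds when points coincide. The weight $\nu$ depends only on
$h$ and $\beta$, so eq.~\ref{master} bounds the sum by $C(\Ls^0-\Ls_*)$. The gaps
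average to $h$, whence $\sum|h_j-h|=2\sum\max(h-h_j,0)$. The Cauchy--Schwarz
inequality and eq.~\ref{edge} now give our last result.

\begin{theorem}
Fix $0<\beta<2$ and $h>0$. There are constants $C$ and $N_0$ such that the following
holds whenever $N\ge N_0$ and $f$ is Gaussian with the spectrum of eq.~\ref{spec} and
$L=(N+1)h$. Write the rates of any network of the form of eq.~\ref{net} as
$s_j=s(x_j)$, with $|\im x_j|<\pi/2$ and $0\le\re x_1\le\dots\le\re x_N\le L$. Put
$x_0=0$ and $x_{N+1}=L$. Then
\begin{equation*}
\frac1{N+1}\sum_{j=0}^N\Big(|\im x_j|+\big|\re(x_{j+1}-x_j)-h\big|\Big)
\le C\sqrt{\frac{\Ls-\Ls_*+C_\beta}{N+1}} .
\end{equation*}
\end{theorem}

Suppose that a sequence of networks exceeds the minimal loss by only $o(N)$. Theorem 3
implies that only $o(N)$ of the $x_j$ lie within any fixed distance of the band edges.
By eq.~\ref{geom}, all but a vanishing fraction of the rates then satisfy
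$\arg s_j\to0$ and $s_j/s_{j+1}\to e^h$.

\section{Discussion and Conclusion}

The construction in \cite{Shankar14} begins with scale invariance and arrives at a two
step process, in which a Laplace transform is followed by a local readout. We began
with an arbitrary linear network, and found that prediction selects the first step
together with its geometric discretization. Scale invariant coarse graining is then a
consequence. With geometric rates, any readout of the form
$T_j=\tilde s_j\sum_l\alpha_lF_{j+l}$ weights the input at lag $\tau$ by
$\tilde s_j\sum_l\alpha_l\exp(-e^{-lh}\tilde s_j\tau)$, which is one window shape
rescaled from node to node. Mutual information is unchanged by an invertible readout,
so our theorems leave the choice of that shape open.

Several ingredients have close relatives in earlier work. Keshner observed that about
one state variable per decade suffices to model $1/f$ noise \cite{Keshner82}, and
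Theorem 1 gives an exact price for such a choice. Points equally spaced in an elliptic
coordinate go back to Zolotarev's problems of uniform rational approximation
\cite{Akhiezer,BT17}, and extremal Blaschke products govern the optimal sampling of
analytic functions \cite{FM80}. Hankel norm approximation \cite{Peller} controls the
largest singular value of an error operator. The information loss depends on all the
singular values, and so needs a different argument. Equation~\ref{BO} is an identity of
Borodin--Okounkov type, like the one given for model spaces by B\"ottcher
\cite{Bottcher13}. The degenerate correlations in Theorem 1 resemble the flat bands of
log-periodic Hankel operators, which Pushnitski and Sobolev also analyzed with elliptic
functions \cite{PS23}. The use of an auxiliary function that is exact on a lattice, as
in eq.~\ref{cert}, is borrowed from the linear programming bounds of Cohn and Kumar
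\cite{CK07}. Their bounds concern pair energies, which the loss is not. Here the
inequality in the complex exponent, eq.~\ref{dpos}, takes the place of the positivity
of the pair distribution.

The results are limited to linear networks and to the Gaussian signals of
eq.~\ref{spec}. For $\beta\ne1$ we have not found the exact minimizer at finite $N$. The
constant $C_\beta$ diverges as $\beta\to1$, and it can exceed $\Ls_*$ when the nodes are
dense. Additive noise in the nodes, independent of the signal, can only reduce their
predictive information. Our lower bounds on the missed information therefore persist
under such noise, although the best network may change. Within these limits, the
geometric spacing of timescales need no longer be postulated, since it is what a
finite linear memory must adopt to predict a scale free signal as well as possible.

\end{document}
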